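# THE COST OF PAIRWISE COVERAGE: MINIMAX RATES FOR IMPUTING PARTIALLY OBSERVED GAUSSIAN IMAGES

Claude

*Autonomous unpublished manuscript*

Gaps in satellite images are often filled by a best linear predictor whose covariance is learned from other incomplete images. Each covariance entry can be learned at the parametric rate once every pair of pixels is visible in a fixed fraction of the images. This paper shows that learning the predictor is much harder. We consider $n$ independent Gaussian images with $m$ pixels, bounded variance, unit white noise and independent cloud cover. In the worst case over covariances and cloud laws with pairwise coverage, the best achievable excess mean squared error has order $\min(1,m^{3/2}/n)$. For mean-square Lipschitz images it is $\min\{1,(m/n)^{1/2},m^{4/3}/n\}$, up to a factor $\log^3 n$. Both rates persist when any fixed number of pixels is jointly visible with any fixed probability below one. We also consider the spatial imputation rate stated for the STFIT algorithm, with its truncated temporal step. When $m\asymp n$, every estimator misses that rate in some fixed, infinitely smooth model.

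*Keywords and phrases:* Satellite, Imputation, Partially observed functional data, Minimax lower bound, STFIT.

## 1. Introduction

Clouds and sensor failures hide large parts of most satellite images. When a site is imaged repeatedly, its spatial covariance can be estimated from the archive, and hidden pixels can then be imputed by best linear unbiased prediction (BLUP). It is natural to ask how long the archive must be.

Zhu, Zhu and Dai (2022) developed this approach into the STFIT algorithm, building on Yao, Müller and Wang (2005). Their theory needs no cloud-free images. Its coverage condition asks only that any two locations be visible together with probability bounded away from zero. For $n$ years of data on $m\to\infty$ pixels and bandwidth $h_S$, their Theorem 2 states the rate
$$c_n=h_S^2+m^{-1}+(\log n/n)^{1/2}$$
both for the spatial covariance and for the spatial imputation. According to this rate, a finer grid can only help.

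Related work on curves includes Kraus (2015) and Kneip and Liebl (2020), who studied reconstruction operators and the ill-posedness of estimating them. Ofner and Hörmann (2023) obtained rates on a growing grid under a factor model, with a fixed fraction of the curves complete. These results are upper bounds for particular estimators.

Covariance estimation from incomplete vectors was studied by Cai and Zhang (2016) and, under dependent missingness, by Park, Wang and Lim (2021). Ayme et al. (2022) gave minimax bounds for prediction when each missingness pattern has its own linear model. The closest result that we know is by Risebrow and Berrett (2026). They obtain minimax rates for one regression vector in terms of pairwise sample sizes, and their nonsparse rates are linear in the dimension. They assume eigenvalues bounded above and below, whereas an image covariance typically has eigenvalues of order $m$.

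In this paper, we determine the minimax excess error of imputation under pairwise coverage, for independent Gaussian images with bounded variance and unit noise. Without smoothness, it tends to zero exactly when $n/m^{3/2}\to\infty$. A fixed fraction of cloud-free images lowers the requirement to $n/m\to\infty$, but a fraction below $m^{-1/2}$ does not improve the worst-case order. For mean-square Lipschitz images, the error is $(m/n)^{1/2}$ when $m\le n\le m^{5/3}$ and $m^{4/3}/n$ afterwards, up to logarithms. A separate construction shows that the imputation rate $c_n$ fails in the full spatiotemporal model with a truncated temporal step.

Several tools are borrowed. Our lower bounds hide information by a Gaussian form of additive secret sharing. Distributions that agree on small sets of attributes were used for learning lower bounds by Bullins, Hazan and Koren (2016). The passage to one fixed model follows the individual lower bounds of Antos, Györfi and Kohler (2000). The upper bounds adapt projected gradient descent (Zinkevich, 2003) and estimation by pairwise tests (Birgé, 2006).

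Section 2 sets out the models and Section 3 defines two imputation procedures. Section 4 states the results, and Section 5 discusses their scope. All proofs are in the Appendix.

## 2. Data Models

**2.1. Notations and Conventions.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $e_k$ for the coordinate vectors. For a pixel set $O$, the subscript $O$ denotes a subvector or principal submatrix. The space $\mathbb R^O$ consists of vectors supported on $O$, and $M_O$ is the projection onto it. An integer $r\ge2$ and a number $p\in(0,1)$ are fixed throughout. Constants, including those in $\lesssim$ and $\asymp$, depend only on $(r,p)$.

**2.2. Observation Models.** Divide $\mathcal S=[0,1]^2$ into $m$ equal squares with centers $s_1,\dots,s_m$. Let $X_1,\dots,X_n$ be independent centered Gaussian processes with covariance $G$, and put
$$Y_{ik}=X_i(s_k)+\epsilon_{ik},$$
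where the $\epsilon_{ik}$ are independent $N(0,1)$ errors. Thus $Y_i\sim N(0,\Sigma)$, with $\Sigma=I+\mathbf G$ and $\mathbf G=[G(s_k,s_l)]$. We observe $(O_i,Y_{i,O_i})$, where the masks $O_i$ are i.i.d. pixel sets independent of everything else. This is the spatial step of STFIT with one image per year and no temporal effect.

For $0\le\alpha\le2$, let $\mathcal G_\alpha$ contain the covariances with
$$G(s,s)\le1,\qquad E\{X(s)-X(s')\}^2\le4\|s-s'\|^\alpha .$$
The class $\mathcal G_0$ imposes no smoothness. Up to scaling, $\mathcal G_2$ contains all covariances with bounded second derivatives.

For $0\le\pi\le1/2$, let $\mathcal M_\pi$ contain the mask laws under which every set of at most $r$ pixels is visible with probability at least $p$, and the whole image is visible with probability at least $\pi$. Pairwise coverage is the case $r=2$, $\pi=0$.

An imputer $\hat X$ is any measurable function of the training data and a new independent image $(O,Y_O)$ from the same model. With $\tilde X_k=E\{X(s_k)\mid O,Y_O\}$ denoting the BLUP, define
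$$\operatorname{Reg}(\hat X)=E\,\frac1m\sum_{k\notin O}(\hat X_k-\tilde X_k)^2,\qquad 
\mathcal R_\alpha(n,m,\pi)=\inf_{\hat X}\sup_{\mathcal G_\alpha\times\mathcal M_\pi}\operatorname{Reg}(\hat X).$$
This regret is the mean squared prediction error of $\hat X$ minus that of the BLUP. Imputing zero has regret at most one.

Our last theorem uses the full model of Zhu, Zhu and Dai (2022), in which a process $X_i(s,t)$ is imaged at a few random times in year $i$. Subtracting the pixelwise temporal fit with $L_1$ components, their (14)–(15), leaves a residual $V_i$. The spatial step targets
$$\tilde V_i(s,t)=\sum_{l\le L_2}\tilde\zeta_{il}\psi_l(s).$$
Here the $\psi_l$ are the spatial eigenfunctions of $V_i$ on a time window $[t-h_0,t+h_0]$, and $\tilde\zeta_{il}$ is the linear prediction of the $l$th score from that year's residuals in the window.

Their conditions (A3)–(A7) require boundedly many images per year, a regular time density and grid, pairwise coverage, and independence. Their (A14) requires nearby locations to be separated by a mask in only a small fraction of the years, uniformly in the locations.

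## 3. Imputation procedures

**3.1. Overview.** Split the data into two halves of size $N=\lfloor n/2\rfloor$. Let $\bar\Sigma_{kl}$ average $Y_{ik}Y_{il}$ over the $n_{kl}$ first-half images showing both pixels, with value zero if there are none. Its conditional mean squared error is at most $16/(n_{kl}+1)$. Since $n_{kl}$ is binomial with mean at least $pN$,
$$E\|\bar\Sigma-\Sigma\|_F^2\le 16m^2/(pN).\tag{1}$$
This error can be much larger than the smallest eigenvalue of $\Sigma$. Both procedures use the second half to correct it in the directions that matter under typical masks. Neither needs to know the mask law.

**3.2. Gradient correction.** Let $\mathcal C$ be the convex set of symmetric matrices $S\succeq I$ with all $S_{kk}\le2$. For $k\notin O$, let $b_k(S,O)\in\mathbb R^O$ have entries $S_O^{-1}S_{Ok}$. Start from the Frobenius projection $S_1$ of $\bar\Sigma$ onto $\mathcal C$. At the $i$th second-half image $(O,Y_O)$, put $b_k=b_k(S_i,O)$ and
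$$g_i=\frac1m\sum_{k\notin O}M_O(S_i-YY^\top)b_kb_k^\top,\qquad 
S_{i+1}=\operatorname{Proj}_{\mathcal C}\Big(S_i-\frac{\sqrt m}{N}g_i\Big).$$
Only observed pixels enter $g_i$. A new image is imputed by
$$\hat X_k=\frac1N\sum_{i=1}^N b_k(S_i,O)^\top Y.\tag{2}$$

**3.3. Covariance selection.** For smooth images, we choose among a finite set $\mathcal N$ of matrices $S\succeq I$, built from the first half in Lemma 5. Define
$$f_S(v)=e^{-v^\top Sv/2},\qquad d_O(S,T)=\max_{v\in\mathbb R^O}|f_S(v)-f_T(v)|.$$
For each second-half image and unordered pair $\{S,T\}$, let $v_i$ attain $d_{O_i}(S,T)$. Put
$$\Lambda(S,T)=\frac1N\sum_i\Big[\{\cos(v_i^\top Y_i)-f_S(v_i)\}^2-\{\cos(v_i^\top Y_i)-f_T(v_i)\}^2\Big].$$
Let $\hat S\in\mathcal N$ minimize $\max_{T\in\mathcal N}\Lambda(S,T)$, and impute by
$$\hat X_k=\operatorname{clip}\big(\bar\Sigma_{kO}\hat S_O^{-1}Y_O\big),\tag{3}$$
where clip truncates at $\pm2\sqrt{\log n}$.

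## 4. Theory

In Theorems 1 and 2, $n\ge2$ and $m\ge m_0$ for a constant $m_0$. Their lower bounds hold even when the mask law is known and each mask is a union of boundedly many rectangles.

**Theorem 1.** *For $0\le\pi\le1/2$,*
$$\mathcal R_0(n,m,\pi)\asymp\min\Big\{1,\ \frac{m^{3/2}}n,\ \frac m{\pi n}\Big\},$$
*where the last term is omitted if $\pi=0$. If $N\ge6m^{3/2}$, the imputer (2) has regret at most $144m^{3/2}/(pN)$.*

The exponent comes from a balance. In our construction, each of $K$ openings in the cloud needs its own set of about $m$ prediction coefficients. These are measured with constant variance in a fraction $1/K$ of the images. In the others they are obscured by a signal whose variance can be as large as $m/K$. The two sources are equally informative at $K\asymp\sqrt m$. Smoothness limits the obscuring signal and replaces $\sqrt m$ by
$$\kappa_\alpha=m^{2/(4+\alpha)}.$$

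**Theorem 2.** *(a) With $e_{n,m}=\min\{1,(m/n)^{1/2},m^{4/3}/n\}$,*
$$e_{n,m}\lesssim\mathcal R_2(n,m,0)\lesssim e_{n,m}\log^3n.$$
*The lower bound already holds over $C^\infty$ covariances whose partial derivatives of order at most two are bounded by one.*

*(b) For $0\le\alpha\le2$ and $n\ge m\kappa_\alpha^2$,*
$$m\kappa_\alpha/n\lesssim\mathcal R_\alpha(n,m,0)\lesssim(m\kappa_\alpha/n)\log^3n.$$

For example, when $m\asymp n^{1/2}$ and the covariance has bounded second derivatives, the best uniform root mean squared distance to the BLUP is $n^{-1/6}$, up to logarithms. Each covariance entry is meanwhile estimated at rate $n^{-1/2}$.

A minimax bound lets the unfavorable model change with $n$, so it does not by itself contradict a rate stated for a fixed model. The next result addresses this point.

**Theorem 3.** *In the full model, take $L_1=L_2=1$ and fix a window $[t-h_0,t+h_0]\subset(0,365)$ with $h_0>0$. Let $m=m(n)\to\infty$ with $\sqrt m$ a multiple of five, and let $0<\varepsilon_n=o(\min\{1,(m/n)^{1/2}\})$. For every sequence of estimators $\hat V_1$, there is a Gaussian model, not depending on $n$, in which*
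$$\sup_{s}|\hat V_1(s,t)-\tilde V_1(s,t)|\quad\text{is not } O_P(\varepsilon_n).$$
*The model has a $C^\infty$ covariance, a simple leading spatial eigenvalue and finite moments of $\sup|X|$. It satisfies (A3)–(A7) and (A14) of Zhu, Zhu and Dai (2022).*

Take $m\asymp n$, the Epanechnikov kernel and $h_S=n^{-1/10}$. Their remaining conditions (A1), (A2), (A15) and (A16) then hold, the last with $\nu=20$, and $c_n\to0$. Hence assertion (42) of their Theorem 2 fails for residuals from the truncated temporal fit, and changing the estimator cannot repair it. Their proof passes from the covariance to the predictor by analogy with the temporal step. In that step the inverted matrix has bounded dimension, whereas here its dimension grows with $m$.

## 5. Discussion

Pairwise coverage identifies a Gaussian image model, but in the worst case it makes imputation more expensive than a fixed fraction of complete images does, by a factor $\sqrt m$ in sample size. Requiring coverage of triples, or of any fixed number of pixels, does not remove this factor.

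These worst-case results do not conflict with the good empirical performance of STFIT, and Theorem 3 does not dispute its covariance rates. At the two Landsat sites analyzed by Zhu, Zhu and Dai (2022), about a third of the nonempty images are complete, well above $m^{-1/2}\approx0.03$.

Some questions remain. We have not determined the logarithmic factors in Theorem 2, or the rate for $0<\alpha<2$ when $m<n<m\kappa_\alpha^2$. The imputer (2) needs only linear algebra and convex projections, but (3) searches an exponentially large set. An efficient procedure attaining the smooth rates would be useful.

## APPENDIX A: THEORETICAL RESULTS

### A.1. Definition of the Least Favorable Models

Put $q=(1-p)/2$ and $R=\lceil r/q\rceil$. Let $c_0,\delta\in(0,1)$ be sufficiently small constants, and take $m_0\ge c_0^{-3}$ sufficiently large. Let $K\ge1$ be a power of four with
$$K\le\min(c_0\kappa_\alpha,1/\pi).$$
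Split $\mathcal S$ into equal vertical strips $A_0,\dots,A_{R+1}$. Cut each of $A_1,\dots,A_R$ into a $\sqrt K\times\sqrt K$ array of equal cells, numbered $1,\dots,K$.

*Masks.* With probability $q$, choose $k$ uniformly and show only $A_0$ and cell $k$ of each of $A_1,\dots,A_R$. Call this mask *opening $k$*. With probability $\pi$, show everything. Otherwise, hide one of $A_0,\dots,A_R$, chosen uniformly. Any $r$ pixels are visible with probability at least $1-q-r/(R+1)\ge p$, so this law is in $\mathcal M_\pi$.

*Basis functions.* Fix a smooth function with values in $[0,1]$, supported in $[1/4,3/4]^2$ and equal to one on $[3/8,5/8]^2$. Its affine copy on a rectangle is the *bump* of that rectangle. In vector operations we identify a function with its pixel values.

- Let $u_1,\dots,u_J$ be the bumps of the pixel squares inside $A_0$. They are coordinate vectors, $J\asymp m$, and $K^2\le J$ for small $c_0$.
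- Let $a_{ik}$ be the bump of cell $k$ of $A_i$, scaled to a unit vector. Put $w_k=R^{-1/2}\sum_{i=1}^Ra_{ik}$.
- Let $\phi$ be $c_0$ times the bump of $A_{R+1}$, so that $\|\phi\|^2\asymp m$.

The plateau of each cell contains $\gtrsim m/K$ pixel centers. Thus, for $|\beta|\le2$,
$$|\partial^\beta a_{ik}|\lesssim(K/m)^{1/2}K^{|\beta|/2},\qquad|\partial^\beta u_j|\lesssim m^{|\beta|/2}.\tag{4}$$

*Images.* Let $\Theta\in\{-\theta,\theta\}^{J\times K}$ have columns $\theta_k$, and put $\rho=J\theta^2$. Take independent $Z\sim N(0,1)$, vectors $\xi_{\cdot k}\sim N(0,I_R-R^{-1}\mathbf1\mathbf1^\top)$, and a standard normal vector $\eta$. Define
$$X=\sqrt K\sum_{i,k}\xi_{ik}a_{ik}+Z\Big(\phi+\sum_kw_k\Big)+X^\Theta .$$
With $\mathbf U=[u_1,\dots,u_J]$ and $\mathbf W=[w_1,\dots,w_K]$, we use two families:
$$\text{(I)}\quad X^\Theta=(\mathbf U+\mathbf W\Theta^\top)\eta,\qquad\rho=\delta\min(1,mK/n),\qquad\alpha=0;$$
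$$\text{(II)}\quad X^\Theta=(\mathbf W+\mathbf U\Theta)\eta,\qquad\rho=\delta\min(1/K,mK/n).$$

### A.2. Proofs of Main Results

We use five lemmas, proved in Subsection A.3.

**Lemma 1.** *Both families lie in $\mathcal G_\alpha$. In family (II) with $\alpha=2$, all partial derivatives of $G$ of order at most two are bounded by one.*

**Lemma 2.** *If $\Theta$ is uniform on $\{\pm\theta\}^{J\times K}$, every estimator with values in that set, based on the training data, satisfies $E\|\hat\Theta-\Theta\|_F^2\ge K\rho$.*

**Lemma 3.** *For every imputer there is such an estimator for which, at every $\Theta$,*
$$\operatorname{Reg}\ge\frac{q\|\phi\|^2}m\Big\{\frac{E\|\hat\Theta-\Theta\|_F^2}{1600K}-2\sqrt\delta\,\rho\Big\}.$$

**Lemma 4.** *Let $n\ge m$ and $\log|\mathcal N|\le H$. Suppose that, with probability at least $1-C/n$, some $T\in\mathcal N$ has $d_O(\Sigma,T)\le\varepsilon$ for all $O$. Then (3) satisfies*
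$$\operatorname{Reg}\lesssim\{\varepsilon^2+(H+\log n)/n\}\log n+m/n.$$

**Lemma 5.** *For $n\ge m$, the hypotheses of Lemma 4 can be met*

*(a) over $\mathcal G_2$, with $\varepsilon^2+H/n\lesssim(m/n)^{1/2}\log^{3/2}n$;*

*(b) over $\mathcal G_\alpha$, with $\varepsilon^2+H/n\lesssim(m\kappa_\alpha/n)\log^2n$.*

**Proof of Theorem 1.** For small $\delta$, Lemmas 1–3 give $\mathcal R_\alpha\gtrsim\rho$. The lower bound follows from family (I) with the largest admissible $K$, since then $K\asymp\min(\sqrt m,1/\pi)$.

To analyze (2), fix $S\in\mathcal C$ and $O$. Write $\Delta=S-\Sigma$, $M=M_O$, $b_k=b_k(S,O)$ and
$$\ell=m^{-1}\sum_{k\notin O}\|M\Delta b_k\|^2.$$
The normal equations are $MS(b_k-e_k)=0$. They give
$$S_{kk}-b_k^\top Sb_k=(b_k-e_k)^\top S(b_k-e_k)\ge1.$$
The off-diagonal entries of $S$ are at most one in absolute value. Therefore
$$\|b_k\|^2\le b_k^\top Sb_k\le1,\qquad\|MSb_k\|^2=\|MSe_k\|^2\le m.\tag{5}$$
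Also, $M\Sigma\{b_k-b_k(\Sigma,O)\}=M\Delta(e_k-b_k)$. Since $\Sigma_O\succeq I$, the regret of the coefficients $b_k$, given $S$ and $O$, is at most
$$m^{-1}\sum_{k\notin O}\|M\Delta(e_k-b_k)\|^2\le2\|\Delta\|_F^2/m+2\ell.\tag{6}$$

Given $S$ and $O$, the update $g$ satisfies $E\langle g,\Delta\rangle=\ell$. Gaussian fourth moments give $E\|Y\|^2(b_k^\top Y)^2\le6m\,b_k^\top\Sigma b_k$. By (5),
$$b_k^\top\Sigma b_k\le1+\|M\Delta b_k\|\le\tfrac32+\tfrac12\|M\Delta b_k\|^2.$$
Consequently,
$$E\|g\|_F^2\le m^{-1}\sum_{k\notin O}E\|M(S-YY^\top)b_k\|^2\le20m+6m\ell.$$
Let $\gamma=\sqrt m/N$ and assume $N\ge6m^{3/2}$, so that $6m\gamma\le1$. Projection cannot increase the distance to $\Sigma\in\mathcal C$. Hence
$$E\|\Delta_{i+1}\|_F^2\le E\|\Delta_i\|_F^2-\gamma E\ell_i+20m\gamma^2.$$
Summing and using (1), both $\max_iE\|\Delta_i\|_F^2$ and $\gamma\sum_iE\ell_i$ are at most $36m^2/(pN)$. The new mask has the same law as the mask at step $i$, and both are independent of $S_i$. Thus (6) and convexity bound the regret of (2) by $72(m+m^{3/2})/(pN)$. If $N<6m^{3/2}$, imputing zero attains the required order.

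Finally, let $N_0$ count the complete training images. If $N_0\ge2m$, regress $Y_k$ on $Y_O$ in those images. By the inverse Wishart mean, the excess risk is
$$\operatorname{var}(Y_k\mid Y_O)\,|O|/(N_0-|O|-1).$$
If $N_0<2m$, impute zero. In both cases the conditional regret is at most $8m/(N_0+1)$, whose mean is at most $8m/(\pi n)$. ∎

**Proof of Theorem 2.** Use family (II), with $K$ the largest power of four not exceeding $\min\{c_0\kappa_\alpha,\max(1,\sqrt{n/m})\}$. Lemmas 1–3 give
$$\mathcal R_\alpha(n,m,0)\gtrsim\min\{1,(m/n)^{1/2},m\kappa_\alpha/n\}.$$
This proves both lower bounds. The upper bounds follow from Lemmas 4 and 5 when $n\ge m$, and by imputing zero otherwise. ∎

**Proof of Theorem 3.** *Design.* Take two images per year at independent uniform times, with unit noise. Split the square into five equal vertical strips, and shift their four inner boundaries by a common uniform amount in $[-0.01,0.01]$. A mask shows two of the resulting strips, chosen uniformly. Any two points are visible with probability at least $1/10$. Condition (A14) follows from the Glivenko–Cantelli theorem for the continuous shift.

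*Spatial process.* Choose smooth functions $\phi_l$, $l\ge1$, with unit $L^2$ norms and disjoint supports in the middle half of the unshifted strip 1. Let $\phi_{jl}$ be the translate to strip $j\le4$, and put $\bar\phi_l=\frac12\sum_j\phi_{jl}$. Let $\phi_0$ be a smooth function of unit norm in the middle half of strip 5. Put $\tau_l=2^{-l/2}$, and choose $0<a_l\le1/2$ with $a_l\|\phi_l\|_{C^l}\le2^{-l}$.

Because five divides $\sqrt m$, the pixel vectors of $\phi_{1l},\dots,\phi_{4l},\bar\phi_l$ have a common norm $\sigma_l$. For fixed $l$, $\sigma_l/\sqrt m\to1$. Choose increasing $n_l$ such that, at $n=n_l$,
$$\tfrac12\le\sigma_l/\sqrt m\le2,\qquad\tau_la_l\min\{1,(m/n)^{1/2}\}>8l^2\varepsilon_n.\tag{7}$$
Set $\theta_l=a_ll^{-1}\max\{n_l,m(n_l)\}^{-1/2}$. For $\omega\in\{\pm1\}^{\mathbb N}$, define
$$X^\circ=\sum_lZ_l(\tau_l\phi_0+\omega_l\theta_l\bar\phi_l)+\sum_la_l\sum_{j=1}^4\xi_{jl}\phi_{jl},$$
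with independent $Z_l\sim N(0,1)$ and $\xi_{\cdot l}\sim N(0,I_4-\frac14\mathbf1\mathbf1^\top)$. The choice of $a_l$ gives a $C^\infty$ covariance and all moments of $\sup|X^\circ|$.

The two sums lie in orthogonal subspaces of $L^2$, and the second has eigenvalues at most $1/4$. The loadings of the first have Gram operator $\tau\tau^\top+\operatorname{diag}(\theta_l^2)$, with $\|\tau\|=1$. Its top eigenvalue $\lambda\in[1,5/4]$ is simple. The unit eigenvector has $v_l\propto\tau_l/(\lambda-\theta_l^2)$, so $v_l\ge\tau_l/2$. The leading score of $X^\circ$ is therefore
$$\zeta=\sqrt\lambda\sum_lv_lZ_l.$$
On strip 5, $\psi_1$ is a nonzero multiple of $\phi_0$ that does not depend on $\omega$.

*Temporal process.* Let $X_i(s,t')=g(t')X_i^\circ(s)+g_0(t')\chi_i$, with independent $\chi_i\sim N(0,1)$. Here $g,g_0$ are smooth with disjoint supports, $g=1$ on the window, and
$$\textstyle\int g_0^2>\int g^2\cdot\sup_s\operatorname{var}X^\circ(s).$$
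At every pixel the leading temporal eigenfunction is proportional to $g_0$. The temporal fit thus vanishes on the window, where $V_i=X_i^\circ$. Hence $\tilde V_1=\tilde\zeta\psi_1$, with $\tilde\zeta$ the conditional mean of year 1's score given its data in the window. Evaluating $\hat V_1/\psi_1$ at a point where $\phi_0\ne0$ gives an estimator $\hat\zeta$. It suffices to bound its error from below.

*Separation.* Let $\mathcal A$ be the event that both images of year 1 fall in the window, showing strips $1,2$ and $3,4$ respectively. It has a fixed probability $q_0>0$. On $\mathcal A$, combine the two images into one vector $Y$. For $\sigma_l>0$, put $\gamma_l=\theta_l\sigma_l$ and
$$W_l=\bar\phi_l^\top Y/\sigma_l=\omega_l\gamma_lZ_l+N(0,1).$$
These errors are independent. The orthogonal components of the data are independent of all $(Z_l,W_l)$. Therefore
$$\tilde\zeta=\sqrt\lambda\sum_{l:\,\sigma_l>0}\omega_lv_l\frac{\gamma_l}{1+\gamma_l^2}W_l.$$
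At $n=n_l$ we have $\gamma_l\le1$, so flipping $\omega_l$ changes this function of the data by at least $\tau_l\gamma_l|W_l|/2$. By (7), the change exceeds $2l\varepsilon_{n_l}$ on $\mathcal A\cap\{|W_l|\ge1\}$. That event has probability at least $0.3q_0$.

*Indistinguishability.* A year reveals the signal on at most four strips. If strip 5 is absent, the law of the data does not depend on $\omega$. Otherwise, condition on all latent variables except $\xi_{\cdot l}$. At most three coefficients of the $\phi_{jl}$ are visible. Their covariance is at least $a_l^2I/4$, and flipping $\omega_l$ shifts each mean by $\theta_l|Z_l|$ in absolute value.

The Kullback–Leibler divergence per year is thus at most $6\theta_l^2/a_l^2$. By Pinsker's inequality, the two laws of $n_l$ years are within $\sqrt3/l$ in total variation. Averaging over independent uniform signs gives
$$E_\omega P_\omega\big(|\hat\zeta-\tilde\zeta|>l\varepsilon_{n_l}\text{ at }n=n_l\big)\ge\tfrac12(0.3q_0-\sqrt3/l).$$
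By the reverse Fatou lemma, for some fixed $\omega$ these probabilities have a positive limit superior as $l\to\infty$. The error in that model is not $O_P(\varepsilon_n)$. ∎

### A.3. Proof of Lemmas

**Proof of Lemma 1.** Constants in this proof do not depend on $c_0$ or $\delta$. The functions $a_{ik},u_j,\phi$ have disjoint supports. The coefficient of $a_{ik}$ has variance at most $3K$. That of $u_j$ has variance one in (I), and $K\theta^2\lesssim\delta/m$ in (II). By (4) and $K^2/m\le c_0^2$, we get $G(s,s)\le1$. This settles (I).

In (II), by (4), the part of $X$ spanned by the $a_{ik}$ has mean squared increments
$$\lesssim(K^2/m)\min(1,K\|s-s'\|^2)\le(K^{2+\alpha/2}/m)\|s-s'\|^\alpha\le c_0^2\|s-s'\|^\alpha.$$
The remaining parts contribute $\lesssim(\delta+c_0^2)\|s-s'\|^2$. Thus $G\in\mathcal G_\alpha$ for small $c_0,\delta$.

Coefficient covariances of types $(a,a)$, $(a,\phi)$, $(a,u)$, $(u,u)$ and $(\phi,\phi)$ are bounded by $3K$, $1$, $\theta$, $K\theta^2$ and $1$. Those of type $(u,\phi)$ vanish. By (4), the corresponding derivatives of $G$ of order at most two are bounded by constant multiples of
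$$K^3/m,\quad(K^3/m)^{1/2},\quad\sqrt\delta,\quad\delta,\quad c_0^2.$$
When $\alpha=2$, we have $K^3/m\le c_0^3$, so all are small. ∎

**Proof of Lemma 2.** For centered Gaussian laws with covariances $S,S'\succeq D\succ0$ and $\Delta=S-S'$, the sum of the two Kullback–Leibler divergences is $\frac12\operatorname{tr}(S^{-1}\Delta S'^{-1}\Delta)$. Hence
$$\operatorname{KL}\le\tfrac12\|D^{-1/2}\Delta D^{-1/2}\|_F^2.\tag{8}$$
Write $\Sigma_\Theta$ for the covariance of $Y$, and $\Sigma_0$ for its value at $\Theta=0$. Then
$$\Sigma_\Theta=\Sigma_0+\mathbf U\Theta\mathbf W^\top+\mathbf W\Theta^\top\mathbf U^\top+B_\Theta,\tag{9}$$
where $B_\Theta=\mathbf W\Theta^\top\Theta\mathbf W^\top$ in (I) and $B_\Theta=\mathbf U\Theta\Theta^\top\mathbf U^\top$ in (II).

Flip entry $(j,k)$. The linear part changes by $\pm2\theta(u_jw_k^\top+w_ku_j^\top)$. The change in $B_\Theta$ has squared Frobenius norm at most $8K\theta^4$ in (I) and $8J\theta^4$ in (II). These are at most $8\theta^2/K$, because $K^2\theta^2\le\rho\le1$ in (I) and $K\rho\le1$ in (II).

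Let $P$ project onto the part of $\operatorname{span}\{a_{ik}\}$ orthogonal to all $w_k$. Every $\Sigma_\Theta$ dominates $D=I+KP$. By (8), the divergence under mask $O$ is at most
$$16\theta^2\,\|u_{j,O}\|^2\,w_{k,O}^\top D_O^{-1}w_{k,O}+8\theta^2/K.\tag{10}$$
The quadratic form is always at most one. Suppose that $O$ hides some $a_{ik}$. Then $z=w_k-\sqrt R\,a_{ik}$ agrees with $w_k$ on $O$, lies in the range of $P$, and has $\|z\|^2=R-1$. Thus $D_O\succeq Kw_{k,O}w_{k,O}^\top/(R-1)$, and the quadratic form is at most $(R-1)/K$.

Every mask hides $u_j$ or some $a_{ik}$, except opening $k$ and the complete mask. These have total probability at most $2/K$. Averaging (10), the divergence for the whole sample is at most
$$(16R+24)n\theta^2/K\le(16R+24)\delta m/J\le1/2.$$
Neighboring laws are therefore within $1/2$ in total variation. Each sign is misestimated with average probability at least $1/4$, and each error costs $4\theta^2$. Summing over the $JK$ entries, as in Assouad's lemma, proves the claim. ∎

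**Proof of Lemma 3.** Suppose the new mask is opening $k$, and put $U=\mathbf U^\top Y$ and $W=w_k^\top Y$. The observed components orthogonal to $\mathbf U$ and $w_k$ are independent of $(Z,U,W)$. Moreover, $Z$ is independent of $U$ and $\operatorname{cov}(Z,W)=1$. Hence
$$\tilde Z:=E(Z\mid Y_O)=\frac{W-E(W\mid U)}{\operatorname{var}(W\mid U)}.$$
In (I), this equals $(2W-\theta_k^\top U)/(4+\rho)$.

In (II), it equals $(W-\theta_k^\top\Gamma^{-1}U)/v$, where $\Gamma=I+\Theta\Theta^\top$ and $v=3-\theta_k^\top\Gamma^{-1}\theta_k\in[3-\rho,3]$. Since $\|\Gamma-I\|\le K\rho\le\delta$,
$$E\Big(\tilde Z-\frac{W-\theta_k^\top U}3\Big)^2=\frac{(3-v)^2}{9v}+\frac{\theta_k^\top(\Gamma-I)^2\Gamma^{-1}\theta_k}9\le\delta\rho.$$
In both families, then, $\tilde Z$ is within $\delta\rho$ in mean square of $aW-b\theta_k^\top U$, where $a$ and $b\ge1/5$ do not depend on $\Theta$.

The strip $A_{R+1}$ is hidden, and its BLUP is $\tilde Z\phi$. With $\hat Z=\phi^\top\hat X/\|\phi\|^2$, the loss is at least $m^{-1}\|\phi\|^2(\hat Z-\tilde Z)^2$. Fix the training data and put $h_k=(aW-\hat Z)/b$, a known function of $Y_O$. Then
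$$E_\Theta(\hat Z-\tilde Z)^2\ge\tfrac1{50}E_\Theta(h_k-\theta_k^\top U)^2-\delta\rho.\tag{11}$$

Define $|h|_k^2=E_0\min(h^2,\rho)$, under $\Theta=0$ and opening $k$. The functional $|\cdot|_k$ obeys the triangle inequality. By (9), $\|(\Sigma_\Theta-\Sigma_0)_O\|_F^2\le2\rho+\delta^2\le3\delta$. By (8) with $D=I$, the two laws of $Y_O$ are within $\sqrt\delta$ in total variation. Thus
$$E_\Theta(h_k-\theta_k^\top U)^2\ge|h_k-\theta_k^\top U|_k^2-\sqrt\delta\,\rho.\tag{12}$$

Let $\hat\theta_k$ minimize $|h_k-x^\top U|_k$ over $x\in\{\pm\theta\}^J$. This depends only on the training data. Under $\Theta=0$, $U$ is $N(0,I)$ or $N(0,2I)$. Since $P\{|N(0,1)|>1/2\}>1/2$, we have $|x^\top U|_k^2\ge\|x\|^2/8$ whenever $\|x\|^2\le4\rho$. Therefore
$$|h_k-\theta_k^\top U|_k^2\ge\tfrac14|(\hat\theta_k-\theta_k)^\top U|_k^2\ge\|\hat\theta_k-\theta_k\|^2/32.$$
Combine this with (11) and (12). Then average over the training data and sum over the openings, each of probability $q/K$. ∎

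**Proof of Lemma 4.** Condition on the first half, on the event that the stated $T$ exists. Let $D(S,T)^2=E_O\,d_O(S,T)^2$, which defines a pseudometric bounded by one.

A summand of $\Lambda(S,T)$ is at most $4d_O(S,T)$ in absolute value. As $E\cos(v^\top Y)=f_\Sigma(v)$, its mean given $O$ is
$$\{f_\Sigma(v)-f_S(v)\}^2-\{f_\Sigma(v)-f_T(v)\}^2\ge\tfrac12d_O(S,T)^2-2\varepsilon^2.$$
Its second moment is at most $16D(S,T)^2$. Bernstein's inequality and a union bound give, with probability at least $1-1/n$,
$$\Lambda(S,T)\ge\tfrac14D(S,T)^2-\gamma\quad\text{for all }S\in\mathcal N,$$
where $\gamma=2\varepsilon^2+C(H+\log n)/n$. Antisymmetry gives $\max_S\Lambda(T,S)\le\gamma$. By the definition of $\hat S$, we get $\Lambda(\hat S,T)\le\gamma$, so $D(\hat S,T)^2\le8\gamma$. Including the exceptional events, $ED(\hat S,\Sigma)^2\lesssim\gamma$.

For the new mask, put $d=d_O(\hat S,\Sigma)$, and first suppose $d\le1/20$. If $v\in\mathbb R^O$ has $v^\top\Sigma v=2$, then $|e^{-v^\top\hat Sv/2}-e^{-1}|\le d$. Both exponentials exceed $1/4$, so $|v^\top\hat Sv/2-1|\le4d$. Hence $A=\Sigma_O^{1/2}\hat S_O^{-1}\Sigma_O^{1/2}$ satisfies $\|A-I\|\le5d$. Before clipping, the difference between (3) and $\tilde X_k$ has conditional standard deviation
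$$\big\|A\Sigma_O^{-1/2}(\bar\Sigma-\Sigma)_{Ok}+(A-I)\Sigma_O^{-1/2}\Sigma_{Ok}\big\|\le\tfrac54\|(\bar\Sigma-\Sigma)e_k\|+5d.$$
Here we used $\|\Sigma_O^{-1/2}\Sigma_{Ok}\|^2=\operatorname{var}(\tilde X_k\mid O)\le1$. Clipping is a contraction, so the same bound holds for the root mean square of $\hat X_k-\operatorname{clip}\tilde X_k$.

If $d>1/20$, that difference is at most $4\sqrt{\log n}\le80d\sqrt{\log n}$. Finally, $E(\tilde X_k-\operatorname{clip}\tilde X_k)^2\le2n^{-2}$. Average over $k$ and apply (1). ∎

**Proof of Lemma 5.** For $x,y>0$, we have $|e^{-x/2}-e^{-y/2}|\le e^{-1}|\log(x/y)|$. It follows that, for $S,T\succeq I$ and matrices $F,F'$ of equal size,
$$d_O(S,T)\le\|S-T\|,\qquad d_O(I+FF^\top,I+F'F'^\top)\le\|F-F'\|.\tag{13}$$
For the second bound, note that the square roots of the two quadratic forms are at least $\|v\|$ and differ by at most $\|F-F'\|\|v\|$.

Let $\Pi_j$ project onto vectors constant on dyadic squares of side $2^{-j}$, with $\Pi_{-1}=0$. Then $\Pi_L=I$ for $L=\lceil\log_2\sqrt m\rceil$. The increment condition gives
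$$\operatorname{tr}\{(I-\Pi_j)\mathbf G\}\le8m2^{-j\alpha}.\tag{14}$$

*(a)* Put $\varepsilon_0^2=(m/n)^{1/2}\log^{3/2}n$, $F=\mathbf G^{1/2}$ and $F_j=(\Pi_j-\Pi_{j-1})F$. By (14), $\|F_j\|_F^2\le32m4^{-j}$. Delete the singular values of each $F_j$ below $\varepsilon_0/\sqrt{L+1}$, and let $F'$ be the sum of the results. The levels have orthogonal ranges, so $\|F-F'\|\le\varepsilon_0$.

The rank retained at level $j$ is at most
$$\nu_j=\lfloor\min(4^j,B4^{-j})\rfloor,\qquad B=32m(L+1)/\varepsilon_0^2,$$
and $\sum_j\nu_j\le3\sqrt B$. Thus $F'F'^\top=\Phi A\Phi^\top$ with $\|A\|\le m$, where $\Phi$ has $\nu_j$ columns of norm at most one in the range of $\Pi_j-\Pi_{j-1}$, for each $j$. This representation uses at most
$$\sum_j4^j\nu_j+\Big(\sum_j\nu_j\Big)^2\le(L+10)B$$
real parameters. Their ranges and the Lipschitz constant of the representation are polynomial in $m$. The set of all resulting matrices $I+F'F'^\top$ therefore contains an operator-norm $\varepsilon_0$-net $\mathcal N$ with $\log|\mathcal N|\lesssim m\varepsilon_0^{-2}\log^3n$. By (13), we may take $\varepsilon=2\varepsilon_0$.

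*(b)* Write $\kappa=\kappa_\alpha\in[m^{1/3},m^{1/2}]$, and choose $j$ with $\kappa/4<4^j\le\kappa$. Except with probability $m^2e^{-pN/8}\lesssim1/n$, every pixel pair appears in at least $pN/2$ first-half images. Condition on masks with this property, and take $\mathcal N=\{I\}$ otherwise.

Let $Q_i$ project onto the vectors in $\mathbb R^{O_i}$ that sum to zero on each level-$j$ square. Then $M_{O_i}-Q_i$ is a projection of rank at most $\kappa$. Since $Q_i\preceq I-\Pi_j$, (14) gives $\operatorname{tr}(Q_i\mathbf G)\le32\kappa^2$.

On symmetric matrices, define the self-adjoint operators
$$\mathcal Q(A)=N^{-1}\sum_iQ_iAQ_i,\qquad\mathcal P(A)=N^{-1}\sum_iM_{O_i}AM_{O_i}.$$
The operator $\mathcal P$ multiplies entries by pair frequencies, so its eigenvalues are at least $p/2$. Corresponding summands are nested projections whose ranks differ by at most $m\kappa$. Hence $\mathcal P-\mathcal Q$ is positive semidefinite with trace at most $m\kappa$. The span $\mathcal B$ of the eigenvectors of $\mathcal Q$ with eigenvalues below $p/4$ therefore has dimension at most $4m\kappa/p$.

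Let $\mathcal Q^\dagger$ invert $\mathcal Q$ on $\mathcal B^\perp$ and vanish on $\mathcal B$, so its norm is at most $4/p$. Put
$$\check\Sigma=\mathcal Q^\dagger\Big(N^{-1}\sum_iQ_iY_iY_i^\top Q_i\Big).$$
Its mean is $\Sigma-B_0$, where $B_0\in\mathcal B$ and $\|B_0\|_F\le2m$. Split its centered part as $\Xi_1+\Xi_2$, where
$$\Xi_2=\sum_iZ_i,\qquad Z_i=N^{-1}\mathcal Q^\dagger(Q_i\epsilon_i\epsilon_i^\top Q_i-Q_i).$$
The matrix $\Xi_1$ collects the centered signal–signal and signal–noise products. Since $E\|Q_iX_i\|^2\le32\kappa^2$,
$$E\|\Xi_1\|_F^2\lesssim(\kappa^4+m\kappa^2)/n\lesssim m\kappa^2/n.$$
For symmetric $A$,
$$\operatorname{var}\langle Z_i,A\rangle=2N^{-2}\|Q_i\mathcal Q^\dagger(A)Q_i\|_F^2\lesssim\|A\|_F^2/n^2.$$
Taking $A=(e_ku^\top+ue_k^\top)/2$ for a unit vector $u$ and summing over $k$ gives $\|EZ_i^2\|\lesssim m/n^2$. Expand the fourth power and use $\operatorname{tr}(ABAB)\le\operatorname{tr}(A^2B^2)$ for symmetric matrices:
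$$E\operatorname{tr}\Xi_2^4\le\sum_iE\|Z_i\|_F^4+3\operatorname{tr}\Big\{\Big(\sum_iEZ_i^2\Big)^2\Big\}\lesssim\frac{m^4}{n^3}+\frac{m^3}{n^2}\lesssim\frac{m^3}{n^2}.$$

A polynomial $P$ of degree $D$ in Gaussian variables satisfies $\|P\|_{L^x}\le C_Dx^{D/2}\|P\|_{L^1}$ for $x\ge2$ (Janson, 1997, Chapter 5). Apply this with $x=\log n$, together with Markov's inequality, and put $\varepsilon_0^2=(m\kappa/n)\log^2n$. With probability at least $1-2/n$,
$$\|\Xi_1\|_F^2\le C\kappa\varepsilon_0^2,\qquad\operatorname{tr}\Xi_2^4\le C(m/\kappa^2)\varepsilon_0^4\le C\kappa\varepsilon_0^4.$$
Each matrix then has at most $C\kappa$ eigenvalues exceeding $\varepsilon_0$ in absolute value. Separating these eigenvalues gives
$$\|\Sigma-\check\Sigma-B_0-B_1\|\le2\varepsilon_0,$$
where $B_1$ is symmetric, $\operatorname{rank}B_1\lesssim\kappa$ and $\|B_1\|_F^2\lesssim\kappa\varepsilon_0^2$.

The possible sums $B_0+B_1$ have $O(m\kappa)$ parameters of polynomial size. They therefore have an $\varepsilon_0$-net of log-cardinality $O(m\kappa\log n)$. For each net point $B$, put into $\mathcal N$ one matrix $S\succeq I$ with $\|S-\check\Sigma-B\|\le3\varepsilon_0$, if one exists, and also include $I$. On the event above, some member is within $6\varepsilon_0$ of $\Sigma$. By (13), we may take $\varepsilon=6\varepsilon_0$. ∎
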